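\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=false,pdfborder={0 0 0}]{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\graph}{graph}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cW}{\mathcal W}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\epsexp}{\epsilon_{\mathrm{exp}}}
\newcommand{\Xexp}{X_{\mathrm{exp}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\title{On the convergence rate of subspace iteration\\
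with the shrink-and-expand technique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The shrink-and-expand technique runs subspace iteration with \(k\) vectors
most of the time, and occasionally restores \(l-k\) previously dropped Ritz
vectors.
Liu, Ma, and Shao bounded the convergence factor of the one iteration that
follows a shrinkage, assuming that the appended vectors are much more accurate
than the retained ones.
We remove this assumption, replace their first-order error term by an
asymptotically sharp second-order one, and then analyze the whole algorithm.
Consider a Hermitian positive definite matrix with eigenvalues
\(\sigma_1\ge\dotsb\ge\sigma_n\) and \(\sigma_k>\sigma_{k+1}>\sigma_{l+1}\), in
exact arithmetic.
After a warm-up of explicit logarithmic length, we obtain upper and lower
bounds of the same form on the worst-case error at each shrinkage, for every
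schedule of shrinkages and expansions.
They determine exactly which schedules keep the rate \(\sigma_{l+1}/\sigma_k\)
of the large block.
Every periodic schedule that updates the dropped vectors does so.
A parameter-free schedule does so with the large block in only
\((2+o(1))\sqrt N\) of the first \(N\) iterations, and the constant \(2\) is
optimal.

\medskip\noindent
\textbf{Keywords:} Symmetric eigenvalue problem, subspace iteration,
Rayleigh--Ritz process, shrink-and-expand technique

\medskip\noindent
\textbf{AMS subject classifications (2020).} 65F10, 65F15, 65F50
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let \(B\in\mathbb C^{n\times n}\) be Hermitian positive definite, with
eigenvalues \(\sigma_1\ge\dotsb\ge\sigma_n\) and orthonormal eigenvectors
\(v_1,\dotsc,v_n\).
We are interested in computing \(V_k=[v_1,\dotsc,v_k]\) by the subspace
iteration (SI) algorithm.
A typical case is \(B=A^{-1}\), where the smallest eigenvalues of a large
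sparse matrix \(A\) are wanted.

With \(k\) vectors, SI converges at the rate \(\sigma_{k+1}/\sigma_k\).
With \(l>k\) vectors the rate improves to
\(\sigma_{l+1}/\sigma_k\)~\cite[Chapter~14]{Parlett1998}, but every iteration
costs more.
The \emph{shrink-and-expand} technique of Liu, Ma, and Shao~\cite{LMS2024},
which grew out of a single shrinkage used in~\cite{LSS2024}, aims at the
better rate for the lower price.
It sets the last \(l-k\) Ritz vectors aside, iterates with the other \(k\),
and brings the dropped vectors back from time to time.
The experiments in~\cite{LMS2024} report savings of about \(20\%\) to \(30\%\).

The main theorem of~\cite{LMS2024}, Theorem~5 there, concerns one shrinkage.
Let \(X\) have \(k\) columns, let \(\Xexp\) be within \(\epsexp\) of
\([v_{k+1},\dotsc,v_l]\), and let \(\breve X\) contain the \(k\) leading Ritz
vectors of \(\Span\{X,\Xexp\}\).
The theorem states that
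\begin{equation}
\label{eq:old}
\frac{\tan\angle(V_k,B\breve X)}{\tan\angle(V_k,\breve X)}
\le\frac{\sigma_{l+1}}{\sigma_k}
+\frac{\sigma_{k+1}-\sigma_{l+1}}{\sigma_k}\cdot O(\epsexp).
\end{equation}
Among its assumptions is \(\epsexp\ll\tilde\eta<1\), for a quantity
\(\tilde\eta\le\tan\angle(V_k,X)\), and the last estimate in its proof divides
by a quantity of order at most \(\tilde\eta\).
The appended vectors must therefore be much more accurate than the retained
ones.
In the algorithm the situation is normally the opposite, since the dropped
vectors converge more slowly and are updated less often.
Moreover, \eqref{eq:old} does not say how long the good rate lasts, or whether
it survives repeated cycles.

Several other works are related to these questions.
For a fixed block size, distinct eigenvalues and a generic initial guess,
Zhao~\cite{Zhao2026} derives the asymptotics of each entry of the Ritz vectors.
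In particular, for distinct \(i,j\le l\), the \(v_j\) component of the \(i\)th
Ritz vector decays at the rate \(\sigma_{l+1}^2/(\sigma_i\sigma_j)\).
This product structure also underlies our bounds.
Augmented subspace methods~\cite{HHXYY2017} combine inverse iteration with a
Rayleigh--Ritz process on a \emph{fixed} auxiliary space, and are analyzed
through energy projections.
We borrow that point of view, although our auxiliary space changes in every
cycle.
The ChASE library~\cite{WSD2018} filters different vectors with different
degrees, chosen from estimates for the individual vectors.
We are not aware of an earlier convergence rate for repeated shrinkage and
expansion.

This paper makes three contributions, all for SI in exact arithmetic with
\(\sigma_k>\sigma_{k+1}\).
\begin{enumerate}
\item We strengthen~\eqref{eq:old} to an explicit bound for any number of
iterations (Theorem~\ref{thm:one}).
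It only needs the \(k\)th Ritz value to exceed \(\sigma_{k+1}\).
Its error term is of order \(\epsexp^2\), with an asymptotically sharp constant.
\item We bound the error of the whole algorithm at every shrinkage, for an
arbitrary schedule (Theorem~\ref{thm:main}).
We assume that the initial guess has a finite tangent to
\(\Span\{v_1,\dotsc,v_l\}\), and that a warm-up of explicit length precedes the
first shrinkage.
The dropped vectors need not be accurate, and \(\sigma_l=\sigma_{l+1}\) is
allowed.
A lower bound of the same form holds for every such matrix, with suitable
initial guesses (Theorem~\ref{thm:lower}).
\item Under the same assumptions and \(\sigma_{k+1}>\sigma_{l+1}\), we
determine which schedules keep the worst-case rate of the large block, and how
cheap they can be (Corollaries~\ref{cor:rate} and~\ref{cor:cost}).
Roughly speaking, dropped vectors that have been updated \(s\) times in total
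can be left alone for \(2s\) iterations, and this allowance is renewed in every
cycle.
As a result, \((2+o(1))\sqrt N\) large-block iterations out of \(N\) suffice,
and no smaller constant is possible.
\end{enumerate}

Section~\ref{sec:prelim} describes the algorithm, and
Section~\ref{sec:example} explains the mechanism on a \(3\times3\) example.
The convergence analysis is in Section~\ref{sec:conv}, and its consequences for
the choice of a schedule are in Section~\ref{sec:strategies}.
Longer proofs are collected in the appendices.

\section{Preliminaries on subspace iteration}
\label{sec:prelim}

\subsection{Notation}
Throughout, \(1\le k<l<n\) and \(\sigma_k>\sigma_{k+1}\).
The Rayleigh--Ritz process is applied to a matrix
\[
H=\sum_{i=1}^n\mu_iv_iv_i^*,\qquad \mu_1\ge\dotsb\ge\mu_n,\qquad
\mu_k>\mu_{k+1},
\]
and the \emph{leading} Ritz vectors are those with the largest Ritz values.
The analysis in~\cite{LMS2024} uses \(H=B\), whereas Algorithm~1 there, with a
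zero shift, uses \(B=A^{-1}\) and \(H=-A\).
Both choices are covered.
We set
\[
\kappa=\frac{\mu_1-\mu_n}{\mu_k-\mu_{k+1}},\qquad
\rho=\frac{\sigma_{k+1}}{\sigma_k},\qquad
\gamma_j=\frac{\sigma_j}{\sigma_{l+1}}\quad(k<j\le l),\qquad
\Gamma=\diag\{\gamma_{k+1},\dotsc,\gamma_l\}.
\]
Note that \(\kappa\ge1\), \(\rho<1\), and \(\Gamma\succeq I\).

We work in the eigenvector basis.
The subscripts \(1\), \(2\), \(3\) denote blocks of \(k\), \(l-k\), \(n-l\)
rows, and \(\perp\) denotes blocks \(2\) and \(3\) together.
Thus \(B=\diag\{\Sigma_1,\Sigma_2,\Sigma_3\}=\diag\{\Sigma_1,\Sigma_\perp\}\),
and likewise \(H=\diag\{M_1,M_2,M_3\}=\diag\{M_1,M_\perp\}\).
We write \(V_l=[v_1,\dotsc,v_l]\) and
\(V_{l\backslash k}=[v_{k+1},\dotsc,v_l]\).
The symbol \(\norm{\cdot}\) is the spectral norm, \(P_{\cY}\) is the orthogonal
projector onto \(\cY\), and \(x_+=\max\{x,0\}\).
For any matrix \(K\), let \(\graph(K)\) be the column space of
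\(\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]\).
If \(T\in\mathbb C^{(n-k)\times k}\), then
\begin{equation}
\label{eq:graph}
\begin{gathered}
\tan\angle(V_k,\graph(T))=\norm{T},\qquad
\tan\angle(v_i,\graph(T))\le\norm{Te_i}\quad(i\le k),\\
B^m\graph(T)=\graph(\Sigma_\perp^mT\Sigma_1^{-m}).
\end{gathered}
\end{equation}

We use two classical facts.
The first is Fan's principle~\cite{Fan1949}: among the \(k\)-dimensional
subspaces \(\cX\) of \(\cY\), the span of \(k\) leading Ritz vectors maximizes
\(\trace(HP_{\cX})\).
The second is the Sylvester bound of Davis and Kahan~\cite{DK1970}: for
Hermitian \(P\), \(Q\) and any \(S\) of matching size,
\begin{equation}
\label{eq:sylv}
\lambda_{\min}(P)\ge\lambda_{\max}(Q)+\alpha
\quad\Longrightarrow\quad
\norm{PS-SQ}\ge\alpha\norm{S}.
\end{equation}

\subsection{The shrink-and-expand technique}
A \emph{schedule} consists of integers \(s_0\ge1\), \(m_c\ge1\), and
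\(p_c\ge0\) for \(c=0,1,\dotsc\).
Starting from \(X^{(0)}\in\mathbb C^{n\times l}\), the warm-up produces
\(\cY^{(0)}=B^{s_0}\Span\{X^{(0)}\}\).
Cycle \(c\) then has three stages.
\begin{itemize}
\item \emph{Shrinkage.} Split \(\cY^{(c)}=\cX^{(c)}\oplus\cW^{(c)}\) into the
spans of the \(k\) leading Ritz vectors and of the remaining ones.
\item \emph{Small-block iterations.} Multiply \(\cX^{(c)}\) by \(B\) a total of
\(m_c\) times.
\item \emph{Expansion.} Append \(\cW^{(c)}\), and perform \(p_c\) iterations on
the enlarged space.
\end{itemize}
Intermediate orthogonalizations and Rayleigh--Ritz steps do not change the
spans, so
\begin{equation}
\label{eq:cycle}
\cY^{(c+1)}=B^{p_c}\bigl(B^{m_c}\cX^{(c)}+\cW^{(c)}\bigr).
\end{equation}
This is~\cite[Algorithm~1]{LMS2024} with \(n_{\mathrm{es}}=k\) and
\(n_{\mathrm{ex}}=l\).
The \texttt{fix} strategy proposed there takes \(p_c=j_{\mathrm s}\) and
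\(m_c=j_{\mathrm e}-j_{\mathrm s}\).
We keep three counters,
\[
N_c=s_0+\sum_{r<c}(m_r+p_r),\qquad s_c=s_0+\sum_{r<c}p_r,\qquad L_c=s_c+c.
\]
At the start of cycle \(c\), \(N_c\) iterations have been performed, and the
dropped vectors have been updated in \(s_c\) of them.
The number of iterations involving all \(l\) columns is \(L_c\), because
in~\cite[Algorithm~1]{LMS2024} the iteration in which \(\cW^{(c)}\) is appended
also ends with a Rayleigh--Ritz process on \(l\) columns.
We call these \(L_c\) iterations \emph{large-block iterations}.

\section{An illustrative example}
\label{sec:example}
Let \(n=3\), \(k=1\), \(l=2\), and \(\gamma=\sigma_2/\sigma_3\).
For real \(g\) and \(y\), consider
\begin{equation}
\label{eq:example}
x=\bmat{1\\-\kappa gy\\y},\qquad w=\bmat{(\kappa-1)gy\\1\\g}.
\end{equation}
One checks that \(x^*w=0\) and \(x^*(\mu_1I-H)w=0\).
Hence \(x\) and \(w\) are the Ritz vectors of their span, and \(x\) is the
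leading one when \(y\) is small.
The slowly decaying \(v_2\) component of \(x\) is proportional to the
\emph{product} of \(y\) and \(g\), whichever of the two is smaller.

The rest of this section is only motivation, since it neglects the effect of
\(y\) on \(w\).
After \(m\) small-block iterations, the \(v_2\) component of \(x\) has size
\(\kappa g\gamma^m\) relative to the \(v_3\) component.
The next Rayleigh--Ritz process removes most of it by adding a multiple of
\(w\), which feeds a fraction \(g\) of it into the \(v_3\) component.
The lasting damage is therefore of relative size \(\kappa g^2\gamma^m\).
After \(s\) updates of \(w\), the entry \(g\) is of order \(\gamma^{-s}\), so
the damage is of order \(\gamma^{m-2s}\).
This suggests the threshold \(m=2s\).

To turn this into a proof, we must show that the expansions do not spoil the
accuracy that the dropped vectors have accumulated.
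For \(l-k>1\) this has to be shown direction by direction, because the
directions \(v_{k+1},\dotsc,v_l\) converge at different rates.

\section{Detailed convergence analysis}
\label{sec:conv}
The analysis has three parts.
\begin{enumerate}
\item We treat a single shrinkage, in the setting of~\eqref{eq:old}.
\item We describe how the retained and the dropped vectors interact in a cycle.
\item We combine the cycles, and show that the resulting bound has the right
form.
\end{enumerate}

\subsection{To bound the rate after a single shrinkage}

\begin{theorem}
\label{thm:one}
Let \(\cY\) be a subspace of dimension at least \(k\), and let \(\breve X\)
contain \(k\) leading orthonormal Ritz vectors of \(H\) in \(\cY\).
Suppose that their Ritz values are at least \(\mu_{k+1}+\alpha\), where
\(\alpha>0\).
Define
\[
\epsilon=\norm{(I-P_{\cY})V_{l\backslash k}},\qquad
\delta=\frac{\mu_1-\mu_n}{\alpha}\,\epsilon.
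\]
Then, for every \(m\ge1\),
\begin{equation}
\label{eq:one}
\tan\angle(V_k,B^m\breve X)
\le\frac{\sqrt{\sigma_{l+1}^{2m}
+(\sigma_{k+1}^{2m}-\sigma_{l+1}^{2m})\delta^2}}{\sigma_k^m}\,
\tan\angle(V_k,\breve X).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proof-one}.
\end{proof}

In the setting of~\eqref{eq:old} we have \(H=B\),
\(\cY=\Span\{X,\Xexp\}\), and \(\epsilon\le\epsexp\).
The assumption \(\sigma_1/\alpha=O(1)\) made in~\cite{LMS2024} gives
\(\delta=O(\epsexp)\).
For \(m=1\) and \(\delta\le1\), the factor in~\eqref{eq:one} is at most
\[
\frac{\sigma_{l+1}}{\sigma_k}
+\frac{\sigma_{k+1}-\sigma_{l+1}}{\sigma_k}\cdot
\min\Bigl\{\delta,\;\frac{\sigma_{k+1}+\sigma_{l+1}}{2\sigma_{l+1}}\,
\delta^2\Bigr\},
\]
as is seen by squaring.
Thus Theorem~\ref{thm:one} contains~\eqref{eq:old}, improves its order, and
does not involve \(\tilde\eta\).

\begin{remark}
The term \(\delta^2\) cannot be multiplied by a constant less than one.
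For the vector \(x\) in~\eqref{eq:example}, relation~\eqref{eq:one} holds with
equality if \(\delta^2\) is replaced by \(\kappa^2g^2/(1+\kappa^2g^2)\).
With \(\cY=\Span\{x,w\}\) and the largest admissible \(\alpha\), we have
\(\delta^2\to\kappa^2g^2/(1+g^2)\) as \(y\to0\).
The ratio of these two numbers tends to one as \(g\to0\).
\end{remark}

\subsection{To follow the Ritz vectors through a cycle}
\label{sec:lemmas}
Shifting \(H\) and scaling it by a positive number change neither the Ritz
vectors nor \(\kappa\).
In this subsection and in
Appendices~\ref{sec:proof-lemmas}--\ref{sec:proof-lower} we therefore assume
\(\mu_k=1\) and \(\mu_{k+1}=0\).
For \(i\le k\), define an inner product on \(\mathbb C^{n-k}\) by
\[
\ip{x}{y}_i=x^*D_iy,\qquad D_i=\mu_iI-M_\perp,\qquad
I\preceq D_i\preceq\kappa I.
\]
We denote the associated norm by \(\norm{\cdot}_i\) and orthogonality by
\(\perp_i\).
For \(T\in\mathbb C^{(n-k)\times k}\), let
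\[
\psi(T)=\sum_{i=1}^k\norm{Te_i}_i^2\ge\norm{T}^2.
\]
In Lemmas~\ref{lem:fan}--\ref{lem:drift}, \(\cY=\cX\oplus\cW\) is an
\(l\)-dimensional space, split into the spans of its \(k\) leading Ritz vectors
and of the remaining ones.
The proofs of all four lemmas below are in Appendix~\ref{sec:proof-lemmas}.

\begin{lemma}
\label{lem:fan}
Suppose that \(\graph(\tilde T)\subset\cY\) and \(\psi(\tilde T)<1\).
Then exactly \(k\) Ritz values exceed \(\mu_{k+1}\), so the splitting is
unique.
Moreover, \(\cX=\graph(T)\) with
\(\psi(T)\le\psi(\tilde T)/(1-\psi(\tilde T))\).
\end{lemma}

We attach two subspaces of \(\mathbb C^{n-k}\) to the splitting:
\[
\cG=\{w_\perp:w\in\cW\},\qquad
\cU=\Bigl\{u:\bmat{0\\u}\in\cY\Bigr\}.
\]
The next lemma shows that the Rayleigh--Ritz process acts on each column of
\(T\) as a linear projection, which is orthogonal up to a fourth-order term.

\begin{lemma}
\label{lem:structure}
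Let \(\cX=\graph(T)\) with \(\norm{T}<1\), and let \(i\le k\).
\begin{enumerate}
\item[(a)] We have \(\dim\cG=l-k\) and \(Te_i\perp_i\cG\).
\item[(b)] If \(\norm{T'}\le\norm{T}\), then \(\graph(T')+\cW\) has dimension
\(l\), and it contains \(\left[\begin{smallmatrix}0\\u\end{smallmatrix}\right]\)
if and only if \(u\in(I+T'T^*)\cG\).
In particular, \(\cU=(I+TT^*)\cG\).
\item[(c)] Let \(\graph(\tilde T)\subset\cY\), and let \(z\) be the
\(\perp_i\)-projection of \(\tilde Te_i\) onto the \(\perp_i\)-complement of
\(\cU\).
Then \((1-\kappa\norm{T}^4)\norm{Te_i}_i^2\le\norm{z}_i^2\).
\end{enumerate}
\end{lemma}

The spaces \(\cG\) and \(\cU\) will be graphs of \((n-l)\times(l-k)\) matrices
\(G\) and \(F\).
An update by \(B\) reduces the column of \(F\) associated with \(v_j\) by a
factor of at least \(\gamma_j\), so the natural measure after \(s\) updates is
\(\norm{F\Gamma^s}\).
The key point is that a shrinkage or an expansion perturbs this weighted norm
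by a small \emph{relative} amount that does not depend on \(s\).

\begin{lemma}
\label{lem:drift}
Let \(\cX=\graph(T)\), \(\norm{T'}\le\norm{T}\), and
\(\cU'=(I+T'T^*)\cG\).
Let \(s,a\ge0\), put \(\beta=\kappa\norm{T}^2\), and assume
\(\beta(1+a)<1\).
Suppose that either
\begin{enumerate}
\item[(a)] \(\cG=\graph(G)\) with \(\norm{G\Gamma^s}\le a\), or
\item[(b)] \(T'=T\) and \(\cU'=\graph(F)\) with \(\norm{F\Gamma^s}\le a\).
\end{enumerate}
Then both spaces are graphs, \(\cG=\graph(G)\) and \(\cU'=\graph(F)\), and
\begin{gather}
\label{eq:drift}
\norm{(F-G)\Gamma^s}\le\beta(1+\norm{F})\norm{G\Gamma^s},\\
\label{eq:growth}
\max\{\norm{F\Gamma^s},\norm{G\Gamma^s}\}\le\frac{a}{1-\beta(1+a)}.
\end{gather}
\end{lemma}

The last lemma converts orthogonality to such a graph into fast decay.

\begin{lemma}
\label{lem:moment}
Let \(i\le k\), \(K\in\mathbb C^{(n-l)\times(l-k)}\),
\(\norm{K\Gamma^s}\le a\), and \(z\perp_i\graph(K)\).
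For \(q\ge0\) and \(\tau\ge\sigma_{l+1}\),
\[
\ip{z}{\Sigma_\perp^qz}_i\le\tau^q\Bigl(1+\kappa a^2\max_{k<j\le l}
\bigl((\sigma_j/\tau)^q-1\bigr)_+\gamma_j^{-2s}\Bigr)\norm{z}_i^2.
\]
\end{lemma}

\subsection{To estimate the error of the whole iteration}
The loss incurred in cycle \(c\) is measured by
\begin{equation}
\label{eq:omega}
\omega_{c,j}=\gamma_j^{\,m_c-2s_c}-\gamma_j^{-2s_{c+1}}\ge0,\qquad
\omega_c=\max_{k<j\le l}\omega_{c,j}.
\end{equation}

\begin{theorem}
\label{thm:main}
Let \(\tan\angle(V_l,X^{(0)})\le\phi\) with \(0<\phi<\infty\), and suppose that
the length of the warm-up satisfies
\begin{equation}
\label{eq:warm}
\Bigl(\frac{\sigma_k}{\sigma_{l+1}}\Bigr)^{2s_0}
\ge\frac{8k\kappa^2\phi^2(1+2\phi)}{1-\rho}.
\end{equation}
Then, for arbitrary \(m_c\ge1\) and \(p_c\ge0\), every \(\cY^{(c)}\)
in~\eqref{eq:cycle} has dimension \(l\) and a unique splitting.
For all \(c\ge0\) and \(i\le k\),
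\begin{align}
\label{eq:main}
\tan\angle(v_i,\cX^{(c)})&\le2\sqrt\kappa\,\phi
\Bigl(\frac{\sigma_{l+1}}{\sigma_i}\Bigr)^{N_c}
\prod_{r<c}\bigl(1+4\kappa\phi^2\omega_r\bigr),\\
\label{eq:main-block}
\tan\angle(V_k,\cX^{(c)})&\le2\sqrt{k\kappa}\,\phi
\Bigl(\frac{\sigma_{l+1}}{\sigma_k}\Bigr)^{N_c}
\prod_{r<c}\bigl(1+4\kappa\phi^2\omega_r\bigr).
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proof-main}.
\end{proof}

The factor \(\phi(\sigma_{l+1}/\sigma_i)^{N_c}\) is the classical bound for
\(N_c\) iterations that all use \(l\) vectors~\cite[Theorem~14.4.1]{Parlett1998}.
Condition~\eqref{eq:warm} depends neither on the later schedule nor on the
target accuracy.
It does not involve \(\sigma_l-\sigma_{l+1}\), so the dropped vectors may still
be poor when the warm-up ends.
Since the schedule is arbitrary, the theorem also applies to the schedule
produced by any adaptive rule, such as \texttt{slope} or \texttt{slopek}
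in~\cite{LMS2024}, provided that~\eqref{eq:warm} holds.

The product in~\eqref{eq:main} cannot be avoided.

\begin{theorem}
\label{thm:lower}
Let \(\phi>0\) and \(s_0\) satisfy~\eqref{eq:warm}, and let \(k<j\le l\).
There is an initial guess with \(\tan\angle(V_l,X^{(0)})=\phi\) such that, for
all choices of \(m_r\ge1\) and \(p_r\ge0\), and all \(c\ge0\),
\[
\tan\angle(V_k,\cX^{(c)})\ge\frac{\phi}{3(1+\kappa\phi^2)}
\Bigl(\frac{\sigma_{l+1}}{\sigma_k}\Bigr)^{N_c}
\prod_{r<c}\Bigl(1+\frac{\phi^2}{8+\phi^2}\,\omega_{r,j}\Bigr).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proof-lower}.
\end{proof}

The following two remarks are proved at the end of
Appendix~\ref{sec:proof-main}.

\begin{remark}
\label{rem:between}
Between a shrinkage and the next expansion,
\(\tan\angle(v_i,B^m\cX^{(c)})\) is at most the right-hand side
of~\eqref{eq:main} times
\[
\Bigl(\frac{\sigma_{l+1}}{\sigma_i}\Bigr)^m
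\Bigl(1+4\kappa\phi^2\max_{k<j\le l}\gamma_j^{2(m-s_c)}\Bigr)^{1/2}.
\]
The error may thus slow down visibly once \(m>s_c\).
By Theorem~\ref{thm:main}, the next cycle nevertheless starts with a loss
factor of at most \(1+4\kappa\phi^2\) as long as \(m_c\le2s_c\).
\end{remark}

\begin{remark}
\label{rem:cluster}
The product in~\eqref{eq:main} can be large if some \(\gamma_j\) is close to
one.
This dependence can be traded for a slightly slower rate.
Suppose that \(m_c\le2s_c\) and \(p_c\ge1\) for all \(c\), and take any
\(\vartheta\in(0,1)\).
Under the assumptions of Theorem~\ref{thm:main},
\[
\tan\angle(v_i,\cX^{(c)})\le2\sqrt\kappa\,\phi\,
\exp\Bigl(\frac{4\kappa\phi^2\vartheta^{2s_0}}{1-\vartheta^2}\Bigr)
\Bigl(\frac{\sigma_{l+1}}{\vartheta\sigma_i}\Bigr)^{N_c},
\]
however the eigenvalues are clustered around \(\sigma_{l+1}\).
\end{remark}

\section{Strategies for applying shrink-and-expand}
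\label{sec:strategies}
In this section we fix \(\phi>0\) and a schedule satisfying~\eqref{eq:warm}.
We assume \(\sigma_{k+1}>\sigma_{l+1}\), since otherwise the two block sizes
have the same rate.
Let \(\gamma=\gamma_{k+1}\), and let \(\gamma_*\) be the smallest \(\gamma_j\)
that exceeds one.
As \(\omega_{c,j}=0\) when \(\gamma_j=1\), we have
\begin{equation}
\label{eq:omegabound}
\omega_c\le\gamma_*^{\,m_c-2s_c}\qquad\text{whenever }m_c\le2s_c.
\end{equation}
The worst-case error and the worst-case rate of the schedule are
\[
\cE_c=\sup\bigl\{\tan\angle(V_k,\cX^{(c)}):
\tan\angle(V_l,X^{(0)})\le\phi\bigr\},\qquad
\cR=\limsup_{c\to\infty}\cE_c^{1/N_c}.
\]
We say that the schedule is \emph{lossless} if
\(\cE_c=O\bigl((\sigma_{l+1}/\sigma_k)^{N_c}\bigr)\), where the constant may
depend on \(B\), \(H\), \(\phi\), and the schedule.

\subsection{The exact convergence rate}

\begin{corollary}
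\label{cor:rate}
Under the assumptions of this section, the following statements hold.
\begin{enumerate}
\item[(a)] The schedule is lossless if and only if \(\sum_c\omega_c<\infty\).
\item[(b)] If \(s_c\to\infty\), then
\[
\cR=\frac{\sigma_{k+1}^{\chi}\,\sigma_{l+1}^{1-\chi}}{\sigma_k},\qquad
\chi=\limsup_{c\to\infty}\frac1{N_c}\sum_{r<c}(m_r-2s_r)_+\in[0,1].
\]
\item[(c)] If \(s_c\) is bounded, then \(\cR>\sigma_{l+1}/\sigma_k\).
\end{enumerate}
In particular, \(\cR=\sigma_{l+1}/\sigma_k\) if and only if \(s_c\to\infty\)
and \(\chi=0\).
\end{corollary}
\begin{proof}
Put \(C=4\kappa\phi^2\) and \(C'=\phi^2/(8+\phi^2)<1\).

(a) Sufficiency follows from~\eqref{eq:main-block}.
If \(\sum_c\omega_c=\infty\), then \(\sum_c\omega_{c,j}=\infty\) for some
\(j\), and Theorem~\ref{thm:lower} applies.

(b) Let \(x_r=(m_r-2s_r)_+\).
If \(m_r\le s_r\), then \(x_r=0\) and \(\omega_r\le\gamma_*^{-s_r}\to0\).
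If \(m_r>s_r\), we use \(1+C\omega_r\le(1+C)\gamma^{x_r}\) and the fact that
\(m_r\to\infty\) along such indices.
In both cases,
\[
\log(1+C\omega_r)\le x_r\log\gamma+o(m_r).
\]
Conversely, if \(x_r>0\), then \(m_r>2s_r\) and
\(1+C'\omega_{r,k+1}\ge1+C'(\gamma^{x_r}-1)\ge C'\gamma^{x_r}\).
Hence, for all \(r\),
\[
\log(1+C'\omega_{r,k+1})\ge x_r\log\gamma-o(m_r).
\]
The terms \(o(m_r)\) with \(r<c\) sum to \(o(N_c)\).
Theorems~\ref{thm:main} and~\ref{thm:lower} now give
\(\cR=\gamma^\chi\sigma_{l+1}/\sigma_k\).

(c) Let \(s_c\le\bar s\) and \(\lambda=C'\gamma^{-2\bar s}\in(0,1)\).
Since \(\omega_{r,k+1}=\gamma^{-2s_{r+1}}(\gamma^{m_r+2p_r}-1)\), the weighted
arithmetic--geometric mean inequality gives
\[
1+C'\omega_{r,k+1}\ge1+\lambda(\gamma^{m_r+p_r}-1)
\ge\gamma^{\lambda(m_r+p_r)}.
\]
By Theorem~\ref{thm:lower}, \(\cR\ge\gamma^\lambda\sigma_{l+1}/\sigma_k\).
\end{proof}

\subsection{The least cost of the large-block rate}

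\begin{corollary}
\label{cor:cost}
Under the assumptions of this section, the following statements hold.
\begin{enumerate}
\item[(a)] If \(m_c\) is bounded and \(p_c\ge1\) for all \(c\), the schedule is
lossless.
This includes the \texttt{fix} strategy with any
\(j_{\mathrm e}>j_{\mathrm s}\ge1\).
\item[(b)] The schedule
\begin{equation}
\label{eq:sqrt}
p_c=1,\qquad m_c=2s_c-\lfloor\sqrt{s_c}\rfloor
\end{equation}
is lossless and has \(L_c=(2+o(1))\sqrt{N_c}\).
Every schedule with \(\cR=\sigma_{l+1}/\sigma_k\) satisfies
\(\limsup_{c\to\infty}L_c/\sqrt{N_c}\ge2\).
\item[(c)] Every lossless schedule has
\(s_c\ge\log N_c/(2\log\gamma_*)-O(1)\).
There is a lossless schedule with
\(s_c=(1+o(1))\log N_c/(2\log\gamma_*)\).
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Here \(s_c\ge c\), so \(\omega_c\) decays geometrically
by~\eqref{eq:omegabound}.

(b) For~\eqref{eq:sqrt} we have \(s_c=s_0+c\), and
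\(\omega_c\le\gamma_*^{-\lfloor\sqrt{s_c}\rfloor}\) is summable.
Also, \(N_c=(1+o(1))c^2\) and \(L_c=s_0+2c\).

Now suppose that \(\cR=\sigma_{l+1}/\sigma_k\) and
\(\limsup L_c/\sqrt{N_c}<2\).
Let \(A_c=\sum_{r<c}s_r\).
We have \(\chi=0\) by Corollary~\ref{cor:rate}, and \(s_c\le L_c=o(N_c)\).
Therefore
\[
N_c=s_c+\sum_{r<c}m_r\le2A_c+o(N_c).
\]
It follows that, for some \(\lambda>1/4\) and all large \(c\),
\[
2A_c\ge\lambda L_c^2=\lambda(s_c+c)^2\ge4\lambda cs_c.
\]
Thus \(A_{c+1}=A_c+s_c\le A_c(1+1/(2\lambda c))\), which gives
\(A_c=O(c^{1/(2\lambda)})=o(c^2)\).
This contradicts \(2A_c\ge\lambda c^2\).

(c) From
\(\omega_r\ge\gamma_*^{-2s_{r+1}}(\gamma_*^{m_r+2p_r}-1)\) we obtain
\[
\sum_{r<c}\omega_r\ge\gamma_*^{-2s_c}(N_c-s_0)\log\gamma_*.
\]
The left-hand side is bounded for a lossless schedule, which proves the lower
bound.
For the upper bound, take \(m_c=1\) and
\[
s_c=s_0+\biggl\lceil\frac{\log\bigl(1+c\log^2(c+1)\bigr)}{2\log\gamma_*}
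\biggr\rceil.
\]
Then \(N_c=s_c+c\), and \(\omega_c\le\gamma_*/(1+c\log^2(c+1))\) is summable.
\end{proof}

Parts (b) and (c) minimize different costs, and use different schedules.
Schedule~\eqref{eq:sqrt} needs no spectral information once the warm-up is
over, and makes all large-block work a vanishing fraction of the total.
The schedule in part (c) expands in almost every iteration, but updates the
dropped vectors only logarithmically often.

\section{Conclusions and outlook}
We have sharpened the one-step bound of~\cite{LMS2024} and extended the
analysis to the complete shrink-and-expand SI algorithm.
After the warm-up~\eqref{eq:warm}, the worst-case error is governed by the
numbers \(\omega_c\) in~\eqref{eq:omega}, which compare the length of a
small-block phase with twice the number of earlier updates of the dropped
vectors.
The periodic strategy of~\cite{LMS2024} keeps the rate of the large block, and
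so does a schedule with only \((2+o(1))\sqrt N\) large-block iterations.

Some questions remain open.
Our lower bounds concern the worst initial guess, and we do not know whether
the warm-up can be omitted for almost all initial guesses.
The constants in the upper bounds can be large, and we have not tested
schedule~\eqref{eq:sqrt} numerically or studied rounding errors.
Finally, the proofs use that the iteration multiplies by a fixed matrix
commuting with \(H\).
They do not cover steepest descent, LOBPCG, or inexact TraceMIN, to which the
technique is also applied in~\cite{LMS2024}.

\appendix

\section{Proof of Theorem~\ref{thm:one}}
\label{sec:proof-one}
Write \(X=\breve X\), and let \(\Theta\) be the diagonal matrix of its Ritz
values.
A nonzero vector orthogonal to \(V_k\) has Rayleigh quotient at most
\(\mu_{k+1}\), so it cannot lie in \(\Span\{X\}\).
Hence \(X_1\) is nonsingular, and \(\Span\{X\}=\graph(T)\) with
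\(T=X_\perp X_1^{-1}\).
Let \(\theta=\angle(V_k,X)\), and let \(P\) be the orthogonal projector onto
\(\Span\{X\}\).

The residual \(R=HX-X\Theta\) equals \((I-P)(H-\mu_kI)X\), that is,
\[
R=(I-P)V_k(M_1-\mu_kI)X_1+(I-P)\bmat{0\\(M_\perp-\mu_kI)X_\perp}.
\]
Since \(\norm{(I-P)V_k}=\norm{X_\perp}=\sin\theta\), we obtain
\(\norm{R}\le(\mu_1-\mu_n)\sin\theta\).
The Galerkin condition \(R=(I-P_{\cY})R\) gives
\[
\norm{M_2X_2-X_2\Theta}=\norm{V_{l\backslash k}^*R}\le\epsilon\norm{R}.
\]
By~\eqref{eq:sylv}, \(\norm{X_2}\le\delta\sin\theta\).
As \(\norm{X_1^{-1}}=1/\cos\theta\), it follows that
\(\norm{T_2}\le\delta\norm{T}\).
For a unit vector \(x\) we now have
\begin{align*}
\norm{\Sigma_\perp^mTx}^2
&\le\sigma_{l+1}^{2m}\norm{Tx}^2
+(\sigma_{k+1}^{2m}-\sigma_{l+1}^{2m})\norm{T_2x}^2\\
&\le\bigl(\sigma_{l+1}^{2m}
+(\sigma_{k+1}^{2m}-\sigma_{l+1}^{2m})\delta^2\bigr)\norm{T}^2.
\end{align*}
Together with~\eqref{eq:graph} and \(\norm{\Sigma_1^{-m}}=\sigma_k^{-m}\), this
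proves~\eqref{eq:one}.
\qed

\section{Proofs of Lemmas~\ref{lem:fan}--\ref{lem:moment}}
\label{sec:proof-lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:fan}]
For a \(k\)-dimensional subspace \(\mathcal S\), let \(P_{11}\) and
\(P_{\perp\perp}\) be the diagonal blocks of \(P_{\mathcal S}\), and define
\[
d(\mathcal S)=\trace(M_1)-\trace(HP_{\mathcal S})
=\trace\bigl(M_1(I-P_{11})\bigr)+\trace\bigl((-M_\perp)P_{\perp\perp}\bigr).
\]
Since \(M_1\succeq I\) and \(-M_\perp\succeq0\), we have
\(d(\mathcal S)\ge\trace(I-P_{11})\).
If \(d(\mathcal S)<1\), then \(P_{11}\) is nonsingular and \(\mathcal S\) is a
graph.
For \(\mathcal S=\graph(T)\),
\[
I-P_{11}=T^*T(I+T^*T)^{-1},\qquad P_{\perp\perp}=TT^*(I+TT^*)^{-1},
\]
while \(\psi(T)=\trace(M_1T^*T)+\trace((-M_\perp)TT^*)\).
Therefore
\[
\frac{\psi(T)}{1+\psi(T)}\le\frac{\psi(T)}{1+\norm{T}^2}
\le d(\graph(T))\le\psi(T).
\]
By Fan's principle, \(d(\cX)\le\psi(\tilde T)<1\).
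So \(\cX=\graph(T)\) with \(\psi(T)/(1+\psi(T))\le\psi(\tilde T)\), which is
the claimed bound.
The Ritz values satisfy \(\theta_i\le\mu_i\) by interlacing, and
\(d(\cX)=\sum_{i\le k}(\mu_i-\theta_i)\).
Hence \(\theta_k>\mu_k-1=\mu_{k+1}\ge\theta_{k+1}\).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
(a) Since \(\cW\perp\cX\),
\begin{equation}
\label{eq:W}
\cW=\Bigl\{\bmat{-T^*g\\g}:g\in\cG\Bigr\},
\end{equation}
and thus \(\dim\cG=l-k\).
We also have \(\cW\perp H\cX\), so \(\cW\) is orthogonal to
\[
(\mu_iI-H)\bmat{e_i\\Te_i}=\bmat{0\\D_iTe_i}.
\]
This means \(Te_i\perp_i\cG\).

(b) The identity
\[
\bmat{-T^*g\\g}+\bmat{I\\T'}T^*g=\bmat{0\\(I+T'T^*)g}
\]
shows that \(\graph(T')+\cW\) is the direct sum of \(\graph(T')\) and
\(\{0\}\times(I+T'T^*)\cG\).
The matrix \(I+T'T^*\) is nonsingular because \(\norm{T'T^*}<1\).

(c) Let \(t=Te_i\).
Both graphs lie in \(\cY\), so \(t-\tilde Te_i\in\cU\).
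Hence \(t=z+u\) with \(u\in\cU\) and \(z\perp_iu\).
By (b), \(g=(I+TT^*)^{-1}u\) belongs to \(\cG\), and
\(\norm{u-g}\le\norm{T}^2\norm{u}\).
By (a),
\[
\norm{u}_i^2=\ip{t}{u}_i=\ip{t}{u-g}_i
\le\sqrt\kappa\,\norm{T}^2\norm{t}_i\norm{u}_i.
\]
Thus
\(\norm{z}_i^2=\norm{t}_i^2-\norm{u}_i^2\ge(1-\kappa\norm{T}^4)\norm{t}_i^2\).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Note that \(\norm{T}<1\).
Let \(K\) be the given matrix, so that \(\norm{K}\le\norm{K\Gamma^s}\le a\).
The other space is \((I+J)\graph(K)\), with \(J=T'T^*\) in case (a) and
\(J=(I+TT^*)^{-1}-I\) in case (b).
In both cases \(\norm{J}\le\norm{T}^2\).
The top square block of
\((I+J)\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]\) therefore
differs from \(I\) by at most \(\norm{T}^2(1+a)<1\), and the other space is a
graph as well.

Let \(S=T_2^*+T_3^*G\).
By~\eqref{eq:W}, the columns of
\(\left[\begin{smallmatrix}-S\\I\\G\end{smallmatrix}\right]\) span \(\cW\).
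The condition \(\cW\perp H\cX\) reads \(M_1S=T_2^*M_2+T_3^*M_3G\).
Subtracting \(SM_2\) and multiplying by \(\Gamma^s\), which commutes with
\(M_2\), we obtain
\[
M_1(S\Gamma^s)-(S\Gamma^s)M_2
=T_3^*\bigl((M_3-\mu_lI)G\Gamma^s-G\Gamma^s(M_2-\mu_lI)\bigr).
\]
Here \(\norm{M_3-\mu_lI}+\norm{M_2-\mu_lI}=\mu_{k+1}-\mu_n\le\kappa\).
Applying~\eqref{eq:sylv} with \(\alpha=1\) gives
\begin{equation}
\label{eq:S}
\norm{S\Gamma^s}\le\kappa\norm{T}\,\norm{G\Gamma^s}.
\end{equation}
The columns of
\((I+T'T^*)\left[\begin{smallmatrix}I\\G\end{smallmatrix}\right]
=\left[\begin{smallmatrix}I+T_2'S\\G+T_3'S\end{smallmatrix}\right]\)
lie in \(\graph(F)\).
Hence \(G+T_3'S=F(I+T_2'S)\), or
\[
F-G=(T_3'-FT_2')S.
\]
Combining this with~\eqref{eq:S} proves~\eqref{eq:drift}.

Put \(a_F=\norm{F\Gamma^s}\) and \(a_G=\norm{G\Gamma^s}\).
In case (a), \eqref{eq:drift} gives \(a_F\le a+\beta(1+a_F)a\), so
\[
a_F\le\frac{a(1+\beta)}{1-\beta a}\le\frac{a}{1-\beta(1+a)}.
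\]
In case (b), it gives \(a_G\le a+\beta(1+a)a_G\).
Both cases yield~\eqref{eq:growth}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Let \(D_{i,2}\) and \(D_{i,3}\) be the diagonal blocks of \(D_i\), and let
\(\Lambda\) be the diagonal matrix with entries
\(((\sigma_j/\tau)^q-1)_+\), \(k<j\le l\).
Then
\[
\ip{z}{\Sigma_\perp^qz}_i\le\tau^q\bigl(\norm{z}_i^2+z_2^*D_{i,2}\Lambda z_2\bigr).
\]
The orthogonality assumption says that \(D_{i,2}z_2=-K^*D_{i,3}z_3\).
Using \(D_{i,2}\succeq I\) and \(D_{i,3}\preceq\kappa I\), we get
\[
z_2^*D_{i,2}\Lambda z_2
=\norm{D_{i,2}^{-1/2}\Lambda^{1/2}\Gamma^{-s}(K\Gamma^s)^*D_{i,3}z_3}^2
\le\norm{\Lambda\Gamma^{-2s}}\,a^2\kappa\norm{z}_i^2.
\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-main}
Write \(\Span\{X^{(0)}\}=\graph([Z_1,Z_2])\), where \(Z_1\) has \(k\) columns,
\(Z_2\) has \(l-k\) columns, and \(\norm{[Z_1,Z_2]}\le\phi\).
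The objects of Section~\ref{sec:lemmas} that belong to \(\cY^{(c)}\) carry the
superscript \((c)\).

\paragraph{Step 1: The errors are summable.}
The space \(\cY^{(0)}\) has dimension \(l\) and contains
\(\graph(\tilde T^{(0)})\), where
\begin{equation}
\label{eq:start}
\tilde T^{(0)}=\bmat{0\\\Sigma_3^{s_0}Z_1\Sigma_1^{-s_0}},\qquad
\norm{\tilde T^{(0)}e_i}_i\le\sqrt\kappa\,\phi
\Bigl(\frac{\sigma_{l+1}}{\sigma_i}\Bigr)^{s_0}.
\end{equation}
Put \(\psi_0=(1-\rho)/(4\kappa(1+2\phi))\).
By~\eqref{eq:warm}, \(\psi(\tilde T^{(0)})\le\psi_0/2\le1/8\).
Lemma~\ref{lem:fan} then gives \(\cX^{(0)}=\graph(T^{(0)})\) with
\(\psi(T^{(0)})\le\psi_0\).

Suppose that \(\dim\cY^{(c)}=l\) and \(\psi(T^{(c)})\le\rho^c\psi_0\).
The matrix \(T'=\Sigma_\perp^{m_c}T^{(c)}\Sigma_1^{-m_c}\) satisfies
\(\norm{T'}\le\norm{T^{(c)}}<1\).
By Lemma~\ref{lem:structure}(b), \(\dim\cY^{(c+1)}=l\) and
\begin{equation}
\label{eq:Unext}
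\cU^{(c+1)}=\Sigma_\perp^{p_c}\bigl(I+T'(T^{(c)})^*\bigr)\cG^{(c)}.
\end{equation}
Moreover, \(\cY^{(c+1)}\) contains the graph of
\[
\tilde T^{(c+1)}=\Sigma_\perp^{m_c+p_c}T^{(c)}\Sigma_1^{-(m_c+p_c)}.
\]
Each entry of \(T^{(c)}\) is multiplied here by a factor of at most \(\rho\),
so \(\psi(\tilde T^{(c+1)})\le\rho^2\psi(T^{(c)})\le1-\rho\).
Lemma~\ref{lem:fan} yields a unique splitting with
\(\psi(T^{(c+1)})\le\rho\,\psi(T^{(c)})\).
By induction, the iteration is well defined, and
\begin{equation}
\label{eq:b}
b_c:=\kappa(1+2\phi)\norm{T^{(c)}}^2\qquad\text{satisfies}\qquad
\sum_{c\ge0}b_c\le\frac14.
\end{equation}
In particular, \(\prod_c(1-b_c)^2\ge1/2\).

\paragraph{Step 2: The dropped vectors keep their accuracy.}
Let \(a_c=\phi\prod_{r<c}(1-b_r)^{-2}\le2\phi\).
We show by induction that \(\cU^{(c)}=\graph(F^{(c)})\) with
\(\norm{F^{(c)}\Gamma^{s_c}}\le a_c\).
For \(c=0\) we have \(F^{(0)}=\Sigma_3^{s_0}Z_2\Sigma_2^{-s_0}\), so
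\(F^{(0)}\Gamma^{s_0}=(\Sigma_3/\sigma_{l+1})^{s_0}Z_2\) has norm at most
\(\phi\).

Assume the claim for \(c\).
By Lemma~\ref{lem:drift}(b), \(\cG^{(c)}=\graph(G^{(c)})\) with
\(\norm{G^{(c)}\Gamma^{s_c}}\le a_c/(1-b_c)\le2\phi\).
By Lemma~\ref{lem:drift}(a), the space \((I+T'(T^{(c)})^*)\cG^{(c)}\) is the
graph of a matrix \(F'\) with \(\norm{F'\Gamma^{s_c}}\le a_{c+1}\).
By~\eqref{eq:Unext}, \(F^{(c+1)}=\Sigma_3^{p_c}F'\Sigma_2^{-p_c}\), and
therefore
\begin{equation}
\label{eq:Fnext}
F^{(c+1)}\Gamma^{s_{c+1}}=(\Sigma_3/\sigma_{l+1})^{p_c}F'\Gamma^{s_c}.
\end{equation}
This completes the induction, and shows that for all \(c\),
\begin{equation}
\label{eq:graded}
\norm{F^{(c)}\Gamma^{s_c}}\le2\phi,\qquad
\norm{G^{(c)}\Gamma^{s_c}}\le2\phi.
\end{equation}

\paragraph{Step 3: The loss in one cycle.}
Fix \(i\le k\).
Let \(t^{(c)}=T^{(c)}e_i\), and let \(z^{(c)}\) be the \(\perp_i\)-projection
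of \(\tilde T^{(c)}e_i\) onto the \(\perp_i\)-complement of \(\cU^{(c)}\).
Abbreviate \(t=t^{(c)}\), \(z=z^{(c+1)}\), \(m=m_c\), and \(p=p_c\).
The matrices \(\Sigma_\perp\) and \(D_i\) commute, so the Cauchy--Schwarz
inequality gives
\begin{equation}
\label{eq:cs}
\norm{z}_i^2=\sigma_i^{-(m+p)}\ip{z}{\Sigma_\perp^{m+p}t}_i
\le\sigma_i^{-(m+p)}\ip{z}{\Sigma_\perp^{m+2p}z}_i^{1/2}
\ip{t}{\Sigma_\perp^mt}_i^{1/2}.
\end{equation}
We have \(z\perp_i\graph(F^{(c+1)})\) by definition, and
\(t\perp_i\graph(G^{(c)})\) by Lemma~\ref{lem:structure}(a).
We apply Lemma~\ref{lem:moment} to both vectors, with \(\tau=\sigma_{l+1}\) and
the bounds~\eqref{eq:graded}.
Since
\[
(\gamma_j^{m+2p}-1)\gamma_j^{-2s_{c+1}}=\omega_{c,j},\qquad
(\gamma_j^m-1)\gamma_j^{-2s_c}\le\omega_{c,j},
\]
we obtain
\begin{equation}
\label{eq:recursion}
\norm{z^{(c+1)}}_i\le\Bigl(\frac{\sigma_{l+1}}{\sigma_i}\Bigr)^{m_c+p_c}
(1+4\kappa\phi^2\omega_c)\norm{t^{(c)}}_i.
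\end{equation}
Lemma~\ref{lem:structure}(c) and \(\kappa\norm{T^{(c)}}^4\le b_c^2\) give
\(\norm{t^{(c)}}_i\le(1-b_c^2)^{-1/2}\norm{z^{(c)}}_i\).
By~\eqref{eq:b}, \(\prod_c(1-b_c^2)^{-1/2}\le(15/16)^{-1/2}<2\).
Starting from \(\norm{z^{(0)}}_i\le\norm{\tilde T^{(0)}e_i}_i\)
and~\eqref{eq:start}, we conclude that
\begin{equation}
\label{eq:energy}
\norm{T^{(c)}e_i}\le\norm{t^{(c)}}_i\le2\sqrt\kappa\,\phi
\Bigl(\frac{\sigma_{l+1}}{\sigma_i}\Bigr)^{N_c}
\prod_{r<c}(1+4\kappa\phi^2\omega_r).
\end{equation}
Now~\eqref{eq:main} and~\eqref{eq:main-block} follow from~\eqref{eq:graph} and
\(\norm{T^{(c)}}\le\sqrt k\max_i\norm{T^{(c)}e_i}\).
\qed

\begin{proof}[Proofs of Remarks~\ref{rem:between} and~\ref{rem:cluster}]
For Remark~\ref{rem:between}, use
\[
\tan\angle(v_i,B^m\cX^{(c)})\le\sigma_i^{-m}
\ip{t^{(c)}}{\Sigma_\perp^{2m}t^{(c)}}_i^{1/2},
\]
and apply Lemma~\ref{lem:moment} with \(q=2m\) and \(\tau=\sigma_{l+1}\),
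followed by~\eqref{eq:energy}.

For Remark~\ref{rem:cluster}, repeat Step~3 with
\(\tau=\sigma_{l+1}/\vartheta\).
Both applications of Lemma~\ref{lem:moment} have \(q\le2s\) and \(s\ge s_c\).
For \(\sigma_j>\tau\) we then have
\((\sigma_j/\tau)^q\gamma_j^{-2s}\le\vartheta^{2s}\le\vartheta^{2s_c}\).
So~\eqref{eq:recursion} holds with \(\tau\) in place of \(\sigma_{l+1}\) and
\(\vartheta^{2s_c}\) in place of \(\omega_c\).
Finally, \(\sum_c\vartheta^{2s_c}\le\vartheta^{2s_0}/(1-\vartheta^2)\).
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{sec:proof-lower}
Let \(\xi=\phi/\sqrt2\), and let \(X^{(0)}\) have the columns
\[
v_k+\xi v_{l+1},\qquad v_j+\xi v_{l+1},\qquad v_i\quad(i\le l,\ i\ne k,j).
\]
Then \(\tan\angle(V_l,X^{(0)})=\phi\), so everything in
Appendix~\ref{sec:proof-main} applies.
In this appendix, \(\gamma\) stands for \(\gamma_j\).

\paragraph{Step 1: Reduction to scalars.}
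We claim that \(\cY^{(c)}\) is the sum of the \(l-2\) exact eigenvectors above
and a plane in \(\Span\{v_k,v_j,v_{l+1}\}\) with a real basis.
This holds for \(c=0\).
If it holds for \(c\), the Rayleigh--Ritz problem decouples.
The smaller Ritz value of the plane is at most \(\mu_j\le\mu_{k+1}\), by
interlacing.
Exactly \(k\) Ritz values exceed \(\mu_{k+1}\), so \(\cX^{(c)}\) is spanned by
\(v_1,\dotsc,v_{k-1}\) and the leading Ritz vector of the plane.
By~\eqref{eq:cycle}, the claim holds for \(c+1\).

Denote this Ritz vector by \(v_k+x_cv_j+y_cv_{l+1}\).
Each of \(F^{(c)}\) and \(G^{(c)}\) has at most one nonzero entry, in the row of
\(v_{l+1}\) and the column of \(v_j\).
Call these real entries \(f_c\) and \(g_c\).
Lemma~\ref{lem:structure}(a) gives
\[
x_c=-\nu g_cy_c,\qquad
\nu=\frac{\mu_k-\mu_{l+1}}{\mu_k-\mu_j}\in[1,\kappa].
\]
Since \((T^{(c)}-\tilde T^{(c)})e_k\in\graph(F^{(c)})\), we obtain the exact
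relations
\begin{align}
\label{eq:y0}
(1+\nu f_0g_0)\,y_0&=\xi\Bigl(\frac{\sigma_{l+1}}{\sigma_k}\Bigr)^{s_0},\\
\label{eq:yc}
(1+\nu f_{c+1}g_{c+1})\,y_{c+1}
&=\Bigl(\frac{\sigma_{l+1}}{\sigma_k}\Bigr)^{m_c+p_c}
\bigl(1+\nu f_{c+1}g_c\gamma^{m_c+p_c}\bigr)\,y_c.
\end{align}

\paragraph{Step 2: The size of \(f_c\) and \(g_c\).}
Let \(\hat f_c=f_c\gamma^{s_c}\) and \(\hat g_c=g_c\gamma^{s_c}\), so that
\(\hat f_0=\xi\).
By~\eqref{eq:Fnext}, \(\hat f_{c+1}\) is the only possibly nonzero entry of
\(F'\Gamma^{s_c}\).
We apply~\eqref{eq:drift} to the pairs \((F^{(c)},G^{(c)})\) and
\((F',G^{(c)})\), using \(\norm{F^{(c)}},\norm{F'}\le2\phi\).
This gives
\[
\lvert\hat f_c-\hat g_c\rvert\le b_c\lvert\hat g_c\rvert,\qquad
\lvert\hat f_{c+1}-\hat g_c\rvert\le b_c\lvert\hat g_c\rvert.
\]
By induction all these numbers are positive, and both \(\hat g_c/\hat f_c\) and
\(\hat f_{c+1}/\hat g_c\) lie in \([1-b_c,(1-b_c)^{-1}]\).
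By~\eqref{eq:b},
\[
\frac\xi2\le\hat f_c,\hat g_c\le2\xi,\qquad
\hat g_{c+1}\le\frac{\hat g_c}{(1-b_c)(1-b_{c+1})}.
\]

\paragraph{Step 3: The loss in one cycle.}
By~\eqref{eq:y0} and~\eqref{eq:yc}, all \(y_c\) are positive.
Put \(h=\nu\hat f_{c+1}\hat g_c\ge\xi^2/4=\phi^2/8\).
Then
\[
1+\nu f_{c+1}g_c\gamma^{m_c+p_c}=1+h\gamma^{m_c-2s_c},\qquad
1+\nu f_{c+1}g_{c+1}\le\frac{1+h\gamma^{-2s_{c+1}}}{(1-b_c)(1-b_{c+1})},
\]
and
\[
\frac{1+h\gamma^{m_c-2s_c}}{1+h\gamma^{-2s_{c+1}}}
=1+\frac{h\,\omega_{c,j}}{1+h\gamma^{-2s_{c+1}}}
\ge1+\frac{h}{1+h}\,\omega_{c,j}
\ge1+\frac{\phi^2}{8+\phi^2}\,\omega_{c,j}.
\]
We multiply the relations~\eqref{eq:yc}, and use
\(\prod_c(1-b_c)(1-b_{c+1})\ge1/2\) and
\(\nu f_0g_0\le2\kappa\xi^2=\kappa\phi^2\).
The result is
\[
y_c\ge\frac{\xi}{2(1+\kappa\phi^2)}
\Bigl(\frac{\sigma_{l+1}}{\sigma_k}\Bigr)^{N_c}
\prod_{r<c}\Bigl(1+\frac{\phi^2}{8+\phi^2}\,\omega_{r,j}\Bigr).
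\]
The theorem follows from \(\tan\angle(V_k,\cX^{(c)})=\norm{T^{(c)}}\ge y_c\) and
\(\xi/2\ge\phi/3\).
\qed

\end{document}
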